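# The Approximation Threshold of Mobile Charging with Codebook-Free Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile multi-antenna charger must decide where to stop and which beams to form. Existing guarantees compare against the best schedule over a listed codebook, which can be far worse than the best schedule the array can realize. This paper determines how well the latter can be approximated in polynomial time. With $r$ arbitrary beams per stop, concave utilities, finite batteries and ongoing consumption, the threshold is $\beta_r=\mathbb E\min(P',P_r/r)$, where $P'$ and $P_r$ are independent Poisson variables with means $1$ and $r$. For one beam this is $0.4762\ldots$, and it tends to $1-1/e$ as $r$ grows. A semidefinite scheme attains $\beta_r$, and any constant improvement is NP-hard. The scheme rests on a new inequality: a maximum-entropy beam of fixed power serves every concave utility at least as well as Rayleigh fading with the same mean. When the channels are unknown, the same ratio is attained with logarithmic regret.

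## I. Introduction

Two techniques offset the short range of wireless power transfer: the charger moves toward the sensors, and an antenna array focuses the radiated energy. Fu et al. [1] combine them in the utility maximization charging (UMC) problem. In each slot the charger picks a location and a code word from a listed codebook, and each sensor has a concave utility for its final energy. Their greedy oracle GUA has ratio $\frac12-\frac1{2e}\approx0.316$ under a condition on consumption, and their bandit schemes measure regret against this ratio.

The benchmark in these results is the best *codebook* schedule. However, a fixed codebook of subexponential size can forfeit almost all of the array gain (Section II-A). Existing methods do not settle what happens when the codebook is removed, for three reasons.

**1)** The tight results for coverage and submodular selection [2]–[4] need an explicit list of actions. Greedy selection with an $\alpha$-approximate oracle avoids the list and gives $1-e^{-\alpha}$ for interchangeable slots [5]. With the best possible single-beam oracle, which we show has $\alpha=1-1/e$, this is only $0.4685$.

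**2)** The tight results for choosing one beam concern the power and logarithmic utilities [6], [7]. Their rounding relies on homogeneity, which a finite battery destroys.

**3)** The stochastic beamformers of Wu, Ma and So [8] have either the prescribed covariance or a fixed transmit power, but not both.

This work asks: *what fraction of the best physically realizable charging utility can be guaranteed in polynomial time?* An answer must meet three challenges.

1. **[Which beam]** A covariance matrix must be turned into a beam of fixed power that is good for all sensors at once.
2. **[When to charge]** Consumption frees battery space during the round, so overflow depends on the order of the slots.
3. **[How the losses combine]** Choosing locations loses a factor $1-1/e$, and so does choosing a single beam. The joint loss is not their product.

The contributions are as follows.

- We prove that the maximum-entropy beam with a given covariance dominates an exponential received power in concave order (Theorem 1).
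- We give a scheme with ratio $\beta_r$ under overflow and consumption (Theorem 2), and extend it to unknown channels (Corollary 1).
- We prove that $\beta_r$ is optimal, and also determine the threshold for a static charger (Theorem 3).

| Charger | Beams per stop | Threshold | $r=1$ | $r=2$ |
|---|---|---|---|---|
| mobile | one, from a list (known [2], [3]) | $\mathbb E\min(P',1)$ | 0.632 | – |
| static | $r$, arbitrary | $\mathbb E\min(1,P_r/r)$ | 0.632 | 0.729 |
| mobile | $r$, arbitrary | $\mathbb E\min(P',P_r/r)$ | 0.476 | 0.525 |

The number $\beta_1=1-e^{-2}(I_0(2)+I_1(2))$, where $I_0,I_1$ are modified Bessel functions, also arises in contention resolution for bipartite matchings [9]. Here one Poisson variable accounts for mobility and the other for beamforming.

## II. Preliminaries, Models and Problem Formulation

### A. Preliminaries

**[Loss from a codebook]:** We recall a standard estimate. Fix unit code words $w_1,\dots,w_M\in\mathbb C^{N_a}$ and let the channel $h$ be a uniformly random unit vector. For $t\ge0$ we have $\mathbb E(|h^*w_j|^2-t)_+=(1-t)_+^{N_a}/N_a\le e^{-N_at}/N_a$. Taking $t=(\ln M)/N_a$ gives
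$$\mathbb E\max_j|h^*w_j|^2\le(1+\ln M)/N_a .$$
The matched beam $w=h$ delivers power $1$.

**[Poisson and Gamma variables]:** Let $\Gamma_j$ be the $j$-th arrival time of a unit-rate Poisson process $(P_t)$, with $\Gamma_0=0$. Let $P'$ be an independent Poisson variable of mean $1$. Fix an integer $r\ge1$ and put
$$\varphi(x)=\mathbb E\min(x,P_r/r),\qquad \beta_r=\mathbb E\varphi(P').$$
The function $\varphi$ is concave, nondecreasing, zero at $0$, and tends to $1$. Stopping the martingale $P_t-t$ at $\min(r,\Gamma_{rj})$ shows that, for integers $j\ge0$,
$$\varphi(j)=\mathbb E\min(1,\Gamma_{rj}/r).\tag{1}$$
Also $\varphi(1)=1-e^{-r}r^r/r!\ge1-1/e$.

**[Concave order]:** For nonnegative random variables, write $X\ge_{cv}Y$ if $\mathbb E\min(X,\tau)\ge\mathbb E\min(Y,\tau)$ for all $\tau\ge0$. This order is preserved by scaling. It is also preserved by independent sums, because
$$\min(s+x,\tau)=\min(s,\tau)+\min(x,(\tau-s)_+).\tag{2}$$

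### B. System Model

**[Charger]:** The charger has $N_a$ antennas, a finite set $L$ of locations, and $N_s$ slots per round. As in [1], travel time is neglected. A *policy* $\pi=(\ell,w_1,\dots,w_r)$ consists of a location and $r$ vectors in $\mathbb C^{N_a}$ with $\sum_a\|w_a\|^2=1$. The beams share the slot or carry independent signals. The case $r=1$ has one beam per slot, as in [1].

**[Channels]:** Sensor $i\in[N]$ has a positive semidefinite channel matrix $R_{i\ell}$ for each location, and receives energy
$$p_i(\pi)=\sum_{a=1}^r w_a^*R_{i\ell}w_a .$$
A known channel gives $R_{i\ell}=hh^*$. Under fading, $R_{i\ell}=\mathbb E\,hh^*$ and $p_i$ is the mean energy.

**[Sensors]:** Sensor $i$ starts with energy $q_i^0=x_i\le Q$ and consumes $c_{in}\ge0$ in slot $n$. Overflow is discarded:
$$q_i^n=\min\big(Q,\ q_i^{n-1}-c_{in}+p_i(\pi^n)\big).$$
We assume $C_i:=x_i-\sum_nc_{in}\ge0$, which is the assumption $\zeta\ge1$ in the analysis of GUA.

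### C. Problem Formulation

The *codebook-free UMC problem* is to choose policies $\pi^1,\dots,\pi^{N_s}$ maximizing
$$f=\sum_{i=1}^N\big(U_i(q_i^{N_s})-U_i(C_i)\big).$$
We write $\mathrm{OPT}$ for the maximum. The number $r$ is fixed, and everything else, including $N_a$, is part of the input.

Each $U_i$ is nondecreasing, concave and piecewise linear. A smooth utility can be replaced by its chords at gains $\tau_0(1+\epsilon)^j$, $j\ge0$. This loses a factor $1+\epsilon$ and the utility of the first $\tau_0$ units of gain.

## III. Beam Randomization

Let $W\succeq0$ have trace $1$. Among the distributions on the unit sphere of the range of $W$ with $\mathbb E\,ww^*=W$, let $\mathcal D(W)$ be the one of maximum entropy. It has density proportional to $e^{-w^*Aw}$ for some Hermitian $A$, so it is a complex Bingham distribution [10, Thm. 4.1].

A Gaussian vector with covariance $W$ delivers the exponentially distributed power $\operatorname{tr}(RW)\Gamma_1$, but it violates the power constraint. **The following theorem shows that the constraint can be enforced at no cost to any concave utility.**

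**Theorem 1.** *If $w\sim\mathcal D(W)$, then $w^*Rw\ge_{cv}\operatorname{tr}(RW)\,\Gamma_1$ for every $R\succeq0$.*

*Proof.* Work in the range of $W$, of dimension $d$. If $d=1$ or $R=0$ on this range, then $w^*Rw$ is constant and Jensen's inequality applies. Otherwise $w^*Rw/\operatorname{tr}(RW)$ is a convex combination of variables $|h^*w|^2/h^*Wh$. By concavity we may therefore assume $R=hh^*$ with $\|h\|=1$.

Add a multiple of the identity to make $A$ positive definite. Let $g$ be a circular complex Gaussian vector with covariance $A^{-1}$, and put
$$X=|h^*g|^2,\qquad T=\|g\|^2,\qquad m(s)=\mathbb E[X\mid T=s].$$
Given $T=1$, the vector $g$ has law $\mathcal D(W)$.

*Step 1: $m$ is nondecreasing.* In an eigenbasis of $A$, the $|g_j|^2$ are independent exponentials, and the phases are uniform and independent of them. Hence $m(s)=\sum_j|h_j|^2\,\mathbb E[|g_j|^2\mid T=s]$. Efron's theorem [11] states that, for independent variables with log-concave densities, the conditional mean of a coordinatewise nondecreasing function is nondecreasing in their sum. So each term is nondecreasing in $s$.

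*Step 2: a memoryless property.* Now choose a basis with $h=e_1$. After rotating the other coordinates, $g_j=b_jg_1+\xi_j$ for $j\ge2$. Here the $\xi_j$ are circular Gaussians with variances $\sigma_j>0$, independent of each other and of $g_1$. For $\theta\ge0$,
$$\mathbb E\,e^{-\theta|a+\xi_j|^2}=\frac1{1+\theta\sigma_j}\exp\Big(-\frac{\theta|a|^2}{1+\theta\sigma_j}\Big).$$
Therefore, for a function $c(\theta)$ that does not depend on $x$,
$$\mathbb E[e^{-\theta T}\mid X=x]=c(\theta)e^{-x\Psi(\theta)},\qquad \Psi(\theta)=\theta+\sum_{j\ge2}\frac{\theta|b_j|^2}{1+\theta\sigma_j}.$$
For $t\ge0$, the function $e^{-t\Psi}$ is the Laplace transform of a variable $J_t\ge0$. Indeed, take $t$ plus, for each $j$, the sum of a Poisson$(t|b_j|^2/\sigma_j)$ number of exponentials of mean $\sigma_j$. Since $X$ is exponential, it follows that
$$\text{given }X>t,\qquad (X-t,\ T)\ \overset d=\ (X,\ T+J_t),\tag{3}$$
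where on the right $(X,T)$ has its unconditioned law and is independent of $J_t$.

*Step 3: conditioning on the power.* Let $\chi\ge0$ be continuous with compact support. Using (3), then Step 1, then (3) again,
$$\begin{aligned}
\mathbb E[(X-t)_+\chi(T)]&=\Pr(X>t)\,\mathbb E[m(T)\chi(T+J_t)]\\
&\le\Pr(X>t)\,\mathbb E[m(T+J_t)\chi(T+J_t)]\\
&=\mathbb E[\mathbf 1_{X>t}\,m(T)\chi(T)].
\end{aligned}$$
Thus $\mathbb E[(X-t)_+\mid T=s]\le m(s)\Pr(X>t\mid T=s)$ for almost every $s$. Both sides are continuous in $s$, because $|w_1|^2$ has no atoms on the sphere when $d\ge2$. So the inequality holds at $s=1$.

The last step is classical in reliability theory. Put $\mu=m(1)=h^*Wh$ and $\Phi(t)=\mathbb E[(X-t)_+\mid T=1]$. We have shown $\Phi\le-\mu\Phi'$, and $\Phi(0)=\mu$. Hence $\Phi(t)\le\mu e^{-t/\mu}$, and
$$\mathbb E\min(|h^*w|^2,t)=\mu-\Phi(t)\ge\mu(1-e^{-t/\mu})=\mathbb E\min(\mu\Gamma_1,t).\qquad\blacksquare$$

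## IV. Charging Scheme for Codebook-Free UMC

### A. Property Analysis of the Battery

Fix a sensor, drop its index, and let $p^n$ be the energy it receives in slot $n$. Its gain over not being charged is $g^n=q^n-x+\sum_{s\le n}c_s$, which satisfies
$$g^0=0,\qquad g^n=\min(d_n,\ g^{n-1}+p^n),\tag{4}$$
where $d_n=Q-x+\sum_{s\le n}c_s$ is nondecreasing.

The utility gain is a finite nonnegative combination of terms $\min(g^{N_s},\tau)$. Each $\min(g^n,\tau)$ satisfies (4) with caps $\min(d_n,\tau)$. Call each term a *bucket*. Then
$$f=\sum_b\mu_bG_b,\qquad\mu_b\ge0,$$
where $G_b$ is the final value of a recursion (4) with nondecreasing caps. Put $d_0=0$ and divide a bucket into *cells* $[d_{k-1},d_k]$ of size $\delta_k=d_k-d_{k-1}$. Cell $k$ is available from slot $k$ onward.

**Lemma 1.** *If $e_{nk}\ge0$ and $\sum_{k\le n}e_{nk}\le p^n$ for every $n$, then*
$$G\ge\sum_k\min\Big(\delta_k,\sum_{n\ge k}e_{nk}\Big).$$
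*Moreover, some such $e$ has $\sum_{n\ge k}e_{nk}\le\delta_k$ for all $k$ and $\sum_{n\ge k\ge1}e_{nk}=G$.*

*Proof.* Unrolling (4) gives $G=\min_{0\le m\le N_s}\big(d_m+\sum_{n>m}p^n\big)$. For any $m$, the cells $k\le m$ contribute at most $d_m$, and the others contribute at most $\sum_{n>m}p^n$. This proves the inequality. For the second claim, let $e_{nk}$ be the length of $[g^{n-1},g^n]\cap[d_{k-1},d_k]$. ∎

### B. Mapping to a Semidefinite Program

Let $i(b)$ be the sensor of bucket $b$. The variables are matrices $W_{n\ell}\succeq0$, with $y_{n\ell}=\operatorname{tr}W_{n\ell}$, and scalars $z^{bk}_{n\ell}$ for $k\le n$.

***Objective:***
$$\max\ \sum_{b,k}\mu_b\,\delta_{bk}\,\lambda_{bk},\qquad\lambda_{bk}=\sum_{n\ge k}\sum_\ell z^{bk}_{n\ell}.\tag{5}$$

***Subject to:***
$$\sum_\ell y_{n\ell}=1,\qquad0\le z^{bk}_{n\ell}\le y_{n\ell},\qquad\lambda_{bk}\le1,\tag{6}$$
$$\sum_{k\le n}\delta_{bk}\,z^{bk}_{n\ell}\le\operatorname{tr}(R_{i(b)\ell}W_{n\ell}).\tag{7}$$

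The value of this program is at least $\mathrm{OPT}$. Given a schedule, set $W_{n\ell}=\sum_aw_aw_a^*$ at the location used in slot $n$, and zero elsewhere. At that location set $z^{bk}_{n\ell}=e_{nk}/\delta_{bk}$, using the second part of Lemma 1. All other $z$, including those of empty cells, are zero.

### C. The SRB Charging Scheme

**Algorithm SRB (Semidefinite Relaxation with Bingham beams)**

1. Solve (5)–(7).
2. Independently for each slot $n$, draw a location $\ell_n$ with probabilities $y_{n\ell}$.
3. Draw $v_1,\dots,v_r$ independently from $\mathcal D(W_{n\ell_n}/y_{n\ell_n})$, and use the policy $(\ell_n,v_1/\sqrt r,\dots,v_r/\sqrt r)$.

**Lemma 2.** *If $B_1,\dots,B_k$ are independent Bernoulli variables with total mean $\lambda\le1$, then*
$$\mathbb E\varphi\Big(\sum_nB_n\Big)\ge\lambda\Big(\beta_r+\frac1{21k}\Big).$$

*Proof.* Hoeffding [12] proved that $\mathbb E\psi(\sum_nB_n)\ge\mathbb E\psi(\mathrm{Bin}(k,\lambda/k))$ for concave $\psi$. Obtain the latter binomial from $Z\sim\mathrm{Bin}(k,1/k)$ by keeping each success with probability $\lambda$. Since $\varphi(i)\ge(i/j)\varphi(j)$ for $i\le j$, we get $\mathbb E\varphi(\sum_nB_n)\ge\lambda\,\mathbb E\varphi(Z)$.

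Let $a=2\varphi(1)-\varphi(2)\ge1-2/e$. The function $\psi(j)=\varphi(j)-a\min(j,1)$ is bounded and concave on the nonnegative integers. Padding with zero Bernoulli variables in Hoeffding's theorem and passing to the limit gives $\mathbb E\psi(Z)\ge\mathbb E\psi(P')$. Since $(1-1/k)^k\le e^{-1}(1-\frac1{2k})$,
$$\mathbb E\varphi(Z)-\beta_r\ge a\big(e^{-1}-(1-1/k)^k\big)\ge\frac{1-2/e}{2ek}>\frac1{21k}.\qquad\blacksquare$$

**Theorem 2.** *SRB has a polynomial-time implementation with*
$$\mathbb Ef\ge\Big(\beta_r+\frac1{25N_s}\Big)\mathrm{OPT}.$$
*If $|L|=1$, then for every fixed $\epsilon>0$ it can be implemented with $\mathbb Ef\ge(\varphi(1)-\epsilon)\mathrm{OPT}$.*

*Proof.* First assume exact computation. Fix a bucket $b$, and put
$$a_n=\frac{\operatorname{tr}(R_{i(b)\ell_n}W_{n\ell_n})}{y_{n\ell_n}},\qquad\rho_{nk}=\frac{z^{bk}_{n\ell_n}}{y_{n\ell_n}}\in[0,1].$$
Write the received energy as $p^n=a_nY_n$, with $Y_n=1$ if $a_n=0$. By Theorem 1 and (2), $Y_n\ge_{cv}\Gamma_r/r$ conditionally on $\ell_n$.

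By (7), the amounts $e_{nk}=\delta_{bk}\rho_{nk}Y_n$ are admissible in Lemma 1. Hence
$$G_b\ge\sum_k\delta_{bk}\min\Big(1,\sum_{n\ge k}\rho_{nk}Y_n\Big).\tag{8}$$
Fix $k$. Since $\min(\rho y,\tau)\ge\rho\min(y,\tau)$ for $\rho\in[0,1]$,
$$\mathbb E\min(\rho_{nk}Y_n,\tau)\ge\mathbb E[\rho_{nk}]\;\mathbb E\min(\Gamma_r/r,\tau).$$
This says that $\rho_{nk}Y_n\ge_{cv}B_n\Gamma_r/r$, where $B_n$ is an independent Bernoulli variable of mean $\mathbb E\rho_{nk}=\sum_\ell z^{bk}_{n\ell}$. The slots are independent, so (1), (2) and Lemma 2 give
$$\mathbb E\min\Big(1,\sum_{n\ge k}\rho_{nk}Y_n\Big)\ge\mathbb E\varphi\Big(\sum_{n\ge k}B_n\Big)\ge\lambda_{bk}\Big(\beta_r+\frac1{21N_s}\Big).$$
Summing over cells and buckets shows that $\mathbb Ef$ is at least $\beta_r+1/(21N_s)$ times the objective (5).

If $|L|=1$, the $\rho_{nk}$ are deterministic and sum to $\lambda_{bk}\le1$. The minimum in (8) is then at least $\sum_n\rho_{nk}\min(1,Y_n)$, whose mean is at least $\lambda_{bk}\varphi(1)$.

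It remains to control precision. Fix $\eta>0$.

- Solve the program within a factor $1-\eta$.
- Replace each normalized matrix $W$ by $(1-\eta)W+\eta I/N_a$, and replace $z$ by $(1-\eta)z$. This preserves feasibility.
- For such a matrix, the parameter $A$ of $\mathcal D(W)$ can be computed to dual error $\eta'$ in time polynomial in the input size, $1/\eta$ and $\log(1/\eta')$ [10, Thms. 4.4 and 4.5]. The dual error equals the relative entropy between the exact and computed laws, so it controls their total variation distance.
- The computed law can be sampled within total variation $\eta'$ in time polynomial in the input size and $\log(1/\eta')$ [13, Thm. 1.3].

Choose $\eta'$ so that the whole schedule is within total variation $\eta$ of the ideal one. Every schedule has value in $[0,\mathrm{OPT}]$, so the ratio drops by at most $3\eta$ in all. Take $\eta=1/(1000N_s)$ for the first claim and $\eta=\epsilon/3$ for the second. ∎

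**[A simpler sampler for one beam]:** For $r=1$, the proof uses the comparison of Theorem 1 only for $\tau\le1$. In that range the normalized Gaussian beam studied in [8] also works.

As before, it suffices to treat rank-one $R$. Then $Y=|u^*\xi|^2/\xi^*W\xi$, with $u$ a unit vector and $\xi$ a standard complex Gaussian vector. For $0<t<1$, the matrix $uu^*-tW$ has trace $1-t$, one positive eigenvalue $\mu\le1$, and other eigenvalues $-\nu_j\le0$. Hence
$$\Pr(Y>t)=\prod_j(1+\nu_j/\mu)^{-1}\ge e^{-1+(1-t)/\mu}\ge e^{-t}.$$
For $r\ge2$, the proof needs the comparison beyond $\tau=1$, and Theorem 1 supplies it.

### D. Discussion on Unknown Channels

Suppose the matrices $R_{i\ell}$ are fixed but unknown over $T$ rounds. After each slot, sensor $i$ reports a value in $[0,1]$ with mean $p_i(\pi)$, and the noise is independent across slots. The other data of round $t$ are revealed at its start. Assume the utilities are $B$-Lipschitz and that $\mathrm{OPT}_t\ge v$ for a known $v>0$.

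**Corollary 1.** *An efficient learner achieves $\sum_{t\le T}(\beta_r\mathrm{OPT}_t-\mathbb Ef_t)=O(\ln T)$, with a coefficient polynomial in $N,N_s,N_a,|L|,B$ and $1/v$.*

*Proof.* At every location, probe the $N_a^2$ beams $e_j$, $(e_j+e_k)/\sqrt2$ and $(e_j+\mathrm ie_k)/\sqrt2$, where $j<k$. Use each one $O(\delta^{-2}\ln(N|L|N_aT))$ times. With probability $1-1/T$, all their mean powers are estimated within $\delta$. Every entry of every $R_{i\ell}$ is then known within $3\delta$.

Projecting the estimates onto the positive semidefinite cone leaves Frobenius error at most $3N_a\delta$. By (4), the value of every schedule is misestimated by at most $\Delta=3BNN_sN_a\delta$. Choose $\delta$ so that $\Delta=v/(50N_s)$.

In all later rounds, run SRB on the estimates. Theorem 2 gives
$$\mathbb Ef_t\ge\Big(\beta_r+\frac1{25N_s}\Big)\mathrm{OPT}_t-2\Delta\ge\beta_r\mathrm{OPT}_t .$$
Each probing round costs at most $BNN_s$, and so does the failure event in expectation. ∎

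## V. Performance Limits

We reduce one 3SAT formula to a beam instance and to a location instance, and then take a product of the two. All reductions run in polynomial time when their parameters are fixed.

### A. The Beam Instance

We use Smooth Label Cover [14], in the form stated in [6, Thm. 2.1]. For all $\zeta,\gamma>0$, a formula can be mapped to a regular graph $(V,\mathcal E)$ with constant alphabets $\Sigma,\Sigma'$ and a map $\mathrm{pr}_{ev}:\Sigma\to\Sigma'$ for each endpoint $v$ of each edge $e$. A labeling satisfies an edge if the labels of its endpoints have equal images. The following properties hold.

- If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies less than a $\zeta$ fraction.
- Every fiber of $\mathrm{pr}_{ev}$ has size at most $t$, where $t$ depends only on $\zeta$.
- Two distinct labels of $v$ have the same image for at most a $\gamma$ fraction of the edges at $v$.
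- Any $\theta$ fraction of the vertices induces at least a $\theta^2/2$ fraction of the edges.

Let $\mathcal H$ be the space of families $(a_v)_{v\in V}$, $a_v\in\mathbb C^\Sigma$, such that on every edge $e=vv'$ and for every $c\in\Sigma'$,
$$\sum_{\mathrm{pr}_{ev}(\sigma)=c}a_v(\sigma)=\sum_{\mathrm{pr}_{ev'}(\sigma)=c}a_{v'}(\sigma).$$
This space and the next lemma come from [6, Sec. 3]. We include the proof because we need this form of the statement.

**Lemma 3.** *For every $\theta\in(0,\frac12)$ there are $\zeta,\gamma$ with the following property. If the formula is unsatisfiable, $a\in\mathcal H$ and $\mathbb E_v\|a_v\|^2\le1$, then at most a $2\theta$ fraction of the vertices have $\|a_v\|_\infty\ge\theta$.*

*Proof.* Take $\zeta=\theta^8/64$ and $\gamma=\theta^8/(1024t^4)$, and suppose the conclusion fails. By Markov's inequality, the set $V_0=\{v:\|a_v\|_\infty\ge\theta,\ \|a_v\|^2\le1/\theta\}$ contains at least a $\theta$ fraction of $V$. For $v\in V_0$ put
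$$S_v=\{\sigma:|a_v(\sigma)|\ge\theta/2\},\qquad S'_v=\{\sigma:|a_v(\sigma)|\ge\theta/(4t)\}.$$
Then $|S_v|\le4/\theta^3$ and $|S'_v|\le16t^2/\theta^3$.

At most a fraction $256\gamma t^4/\theta^6=\theta^2/4$ of all edges have an endpoint $v\in V_0$ whose map is not injective on $S'_v$. So at least a $\theta^2/4$ fraction of the edges lie within $V_0$ and are injective in this sense at both ends.

On such an edge $vv'$, choose $\sigma$ with $|a_v(\sigma)|\ge\theta$. The sum over its fiber has modulus at least $3\theta/4$, and hence so does the matching sum at $v'$. That fiber contains at most one element of $S'_{v'}$, and its other elements contribute at most $\theta/4$. It therefore contains an element of $S_{v'}$.

Labeling each $v\in V_0$ uniformly from $S_v$ thus satisfies an expected fraction at least $(\theta^2/4)(\theta^6/16)=\zeta$ of the edges. This is a contradiction. ∎

**Lemma 4.** *For every $K$ and $\epsilon>0$, a formula can be mapped to channel vectors $(h_j)_{j\in J}$ with the following properties.*

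1. *If it is satisfiable, some unit vector $w$ has $|h_j^*w|=1$ for all $j$.*
2. *Otherwise, let $1\le k\le K$ and $\tau\in[0,1]$, and let $w_1,\dots,w_k$ have norms at most $1$, with $s=\sum_\alpha\|w_\alpha\|^2$. Then*
$$\mathbb E_{j\in J}\min\Big(\tau,\sum_\alpha|h_j^*w_\alpha|^2\Big)\le\mathbb E\min(\tau,s\Gamma_k/k)+\epsilon .$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb C^{V\times\Sigma}$ onto $\mathcal H$. Take $J=V\times\{\pm1,\pm\mathrm i\}^\Sigma$ and define
$$h_{(v,\omega)}^*w=\sqrt{|V|}\sum_\sigma\omega_\sigma(\Pi w)_v(\sigma).$$
The matrices $h_jh_j^*$ have rational real and imaginary parts. The normalized indicator vector of a satisfying labeling lies in $\mathcal H$, which proves the first claim.

For the second, put $a^\alpha=\sqrt{|V|}\,\Pi w_\alpha$. At a vertex $v$, let $u_\sigma=(a^\alpha_v(\sigma))_{\alpha\le k}\in\mathbb C^k$ and $s_v=\sum_\sigma\|u_\sigma\|^2$. Then $\mathbb E_vs_v\le s\le K$, and the total power at $(v,\omega)$ is $\|\sum_\sigma\omega_\sigma u_\sigma\|^2$. By Lemma 3, all but a $2K\theta$ fraction of the vertices satisfy $\max_\sigma\|u_\sigma\|\le\theta\sqrt K$. Fix such a vertex.

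The function $x\mapsto\min(\tau,\|x\|^2)$ is 2-Lipschitz. By mollification, it is within $\epsilon/4$ of a function whose third derivatives are bounded in terms of $K$ and $\epsilon$ alone. Replace the $\omega_\sigma$ one at a time by independent standard complex Gaussians $\xi_\sigma$ (Lindeberg's method). The first two moments agree, so Taylor's theorem bounds the total change by a constant times $\sum_\sigma\|u_\sigma\|^3$. Hence, for some $C=C(K,\epsilon)$,
$$\mathbb E\min\Big(\tau,\Big\|\sum_\sigma\omega_\sigma u_\sigma\Big\|^2\Big)\le\mathbb E\min\Big(\tau,\Big\|\sum_\sigma\xi_\sigma u_\sigma\Big\|^2\Big)+\frac\epsilon2+C\theta s_v .$$

The squared norm of the Gaussian vector is a combination of $k$ independent unit exponentials, with nonnegative weights summing to $s_v$. The expectation on the right is symmetric and concave in these weights. It is therefore at most $\mathbb E\min(\tau,s_v\Gamma_k/k)$, which is concave and nondecreasing in $s_v$.

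Averaging over $v$ gives the claim with error $\epsilon/2+CK\theta+2K\theta$. Choose $\theta$ small enough. ∎

### B. The Location Instance

The next lemma adapts the reductions of [2] and [4] to allow repeated visits. It starts from ordinary Label Cover [2], [15]. For every $\delta>0$, a formula can be mapped to a biregular bipartite graph on $(V,V')$, with constant alphabets and maps $\mathrm{pr}_{vu}:\Sigma\to\Sigma'$. An edge $vu$ is satisfied when the label of $v$ maps to the label of $u$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a $\delta$ fraction can.

**Lemma 5.** *For every $\epsilon>0$ there is a constant $F$ such that a formula can be mapped to an integer $N_s$ and sets $(T_\ell)_{\ell\in L}$ in a universe $\Omega$. Each element lies in at most $F$ sets, and the following hold.*

1. *If the formula is satisfiable, $N_s$ of the sets cover $\Omega$.*
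2. *Otherwise, for any $N_s$ sets chosen with repetition, the number $\kappa(e)$ of choices containing $e$ satisfies $\mathbb E_{e\in\Omega}\,\varphi(\kappa(e))\le\beta_r+\epsilon$.*

*Proof.* Fix an integer $H$. A *star* is a vertex $u\in V'$ with a sequence $v_1,\dots,v_H$ of its neighbors, repetition allowed. An element is a star together with a map $x:\Sigma'\to[H]$.

Let $L=V\times\Sigma$ and $N_s=|V|$. The set $T_{(v,\sigma)}$ contains an element if $v_j=v$ and $x(\mathrm{pr}_{vu}(\sigma))=j$ for some $j$. We can take $F=H|\Sigma|$. The sets of a satisfying labeling cover every element, through the position $j=x(\text{label of }u)$.

Now suppose the formula is unsatisfiable. Let $\nu(v)$ count the chosen sets at $v$ with multiplicity, so $\mathbb E_v\nu(v)=1$. Fix $D$, and call $v$ *light* if $\nu(v)\le D$. Call a star *good* if all its $v_j$ are light and chosen labels at different positions never have the same image at $u$.

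Fix two positions in a random star. Let $\eta$ be the probability that both are light and carry chosen labels with the same image. Label each $v$ by a random one of its chosen labels. Independently, label each $u$ by the image of a random chosen label of a random neighbor. Use arbitrary labels where none was chosen. This satisfies an expected fraction at least $\eta/D^2$ of the edges, so $\eta\le D^2\delta$. Each $v_j$ is uniform on $V$, so a star fails to be good with probability at most $H/D+H^2D^2\delta$.

For a good star and random $x$, we have $\kappa=\sum_{c\in\Sigma'}m_cB_c$. Here the $B_c$ are independent Bernoulli$(1/H)$ variables, and $\sum_cm_c=M:=\sum_j\nu(v_j)$. By Jensen's inequality, $\mathrm{Bin}(m,1/H)\ge_{cv}mB_c$. Since $\varphi$ is a mixture of the functions $\min(\cdot,\tau)$,
$$\mathbb E_x\varphi(\kappa)\le g(M):=\mathbb E\varphi(\mathrm{Bin}(M,1/H)).$$
The sequence $g$ is nonnegative and concave, and $M$ has mean $H$ over all stars. Therefore
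$$\mathbb E_e\varphi(\kappa(e))\le g(H)+H/D+H^2D^2\delta .$$
As $H\to\infty$, $g(H)\to\beta_r$. Choose $H$, then $D$, then $\delta$. ∎

### C. The Product Instance

The product gives each sensor independently chosen channels to the locations that reach it. This prevents beams at different stops from compensating for one another.

**Theorem 3.** *Fix $r\ge1$ and $\epsilon>0$. It is NP-hard to distinguish $\mathrm{OPT}=N$ from $\mathrm{OPT}\le(\beta_r+\epsilon)N$. This holds with $Q=1$, $U_i(q)=q$, empty initial batteries, no consumption, and channel matrices of rank at most one. For $|L|=1$, the same holds with $\varphi(1)$ in place of $\beta_r$.*

*Proof.* For $|L|=1$, take one slot and the channels of Lemma 4 with $K=r$. The claim follows from (1).

For the general case, choose $K_0$ with $\varphi(K_0)\ge1-\epsilon/2$. Apply Lemma 5 with error $\epsilon/2$. Apply Lemma 4 to the same formula, with $K=rK_0$ and error $\epsilon/(2K_0)$.

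For each $e\in\Omega$, number the sets containing it by an injection $\iota_e$ into $[F]$. The sensors are the tuples $(e,j_1,\dots,j_F)\in\Omega\times J^F$, and there are polynomially many. The channel of such a sensor at location $\ell$ is $h_{j_{\iota_e(\ell)}}$ if $e\in T_\ell$, and zero otherwise.

If the formula is satisfiable, visit the covering sets and use the beam of Lemma 4 at each. Every battery fills, so $\mathrm{OPT}=N$.

Otherwise, fix any schedule and any $e$, and draw $j_1,\dots,j_F$ uniformly. The utility of the sensor is $\min(1,\sum_\ell X_\ell)$, where $X_\ell$ is the total energy from the visited location $\ell$ with $e\in T_\ell$. These variables depend on different coordinates, so they are independent.

Suppose $\kappa(e)\le K_0$. A location visited $\kappa_\ell$ times uses $r\kappa_\ell\le K$ beams of total power $\kappa_\ell$. By Lemma 4 and (2), replacing $X_\ell$ by an independent copy of $\Gamma_{r\kappa_\ell}/r$ lowers the expected utility by at most $\epsilon/(2K_0)$. After at most $K_0$ replacements, (1) shows that the original expected utility is at most $\varphi(\kappa(e))+\epsilon/2$.

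If $\kappa(e)>K_0$, the same bound holds by the choice of $K_0$. Averaging over $e$ and applying Lemma 5 gives $f\le(\beta_r+\epsilon)N$. ∎

**[Other utilities]:** The same hardness ratios hold for every fixed nondecreasing concave $U$ with left derivative $U'_-(Q)>0$. This includes both square-root utilities used in [1]. Start every battery at $Q-\eta$ and multiply the channel matrices by $\eta$. A sensor that had utility $G$ now gains between $\eta U'_-(Q)G$ and $\eta U'_+(Q-\eta)G$. The ratio of the two slopes tends to $1$ as $\eta\to0$.

**[Line-of-sight arrays]:** The hard instances use large arrays and general multipath channels. For a uniform linear array in far-field line of sight, every $R_{i\ell}$ is Toeplitz. The Fejér–Riesz factorization then turns $W$ into a unit vector $w$ with $w^*Rw=\operatorname{tr}(RW)$ for all Toeplitz $R$, as observed in [16]. Using this vector in SRB makes $Y_n=1$ in (8), and the ratio improves to $1-1/e-\epsilon$.

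## VI. Conclusion

When the codebook is removed, mobile charging with $r$ beams per stop has approximation threshold $\mathbb E\min(P',P_r/r)$. Semidefinite relaxation with maximum-entropy beams attains it, and no randomized polynomial-time algorithm improves it by a constant unless $\mathrm{NP}=\mathrm{RP}$. Overflow and consumption do not lower the threshold, and fixed unknown channels cost only logarithmic regret. The results assume a total power constraint, and the threshold for phase-only arrays remains open.
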